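\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\title{At low rates, each fixed level of the semidefinite hierarchy for constant weight codes has the Delsarte exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract.} Let $A_k(n,d,w)$ be the semidefinite programming bound, based on $k$-tuples of words, for binary codes of length $n$, constant weight $w$ and minimum distance at least $d$. For $k=2$ this is the Delsarte bound. We prove that $A_k(n,d,w)=e^{o(n)}A_2(n,d,w)$ for every fixed $k$ and every relative weight $\omega\in(0,1/2]$, provided that the relative distance lies in an interval just below the Plotkin point $2\omega(1-\omega)$. The interval depends on $k$ and $\omega$. The same holds for unrestricted binary codes of relative distance just below $1/2$. So no fixed level of the Lasserre hierarchy improves the exponent of the Delsarte bound at all distances.

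\medskip
\noindent\textbf{Keywords:} constant weight code, semidefinite programming, Lasserre hierarchy, Delsarte bound.

\noindent\textbf{MSC 2020:} 94B65, 90C22, 05E30, 31A15.

\section{Introduction}

Let $F\subseteq\F_2^n$ be the set of words of weight $w$, where $w\le n/2$. We identify words with their supports. A \emph{code} is a subset of $F$, and $A(n,d,w)$ is the largest size of a code whose distinct words have Hamming distance at least $d$.

The Delsarte bound \cite{del} on $A(n,d,w)$ uses pairs of words. Schrijver \cite{sch} sharpened it using triples. Polak \cite{pol}, adapting \cite{gms}, defined a bound $A_k(n,d,w)$ for each $k$, and used quadruples to determine $A(22,8,10)$ and $A(22,8,11)$. In the tables, each step from $k$ to $k+1$ brings many improvements. One would like to know what these steps are worth when $n$ grows and $d,w$ are proportional to $n$.

The question is most pressing at low rates. Suppose that $w/n\to\omega$ and $d/n\to 2\omega(1-\omega)(1-2\sqrt\tau)$ with $\tau$ small. The Gilbert--Varshamov lower bound on $\frac1n\ln A(n,d,w)$ is about $2\tau$, while the linear programming upper bound \cite{mrrw} is about $\tau\ln(1/\tau)$. We show that once $\tau$ is small in terms of $k$ and $\omega$, the bound $A_k$ has exactly the exponent of the Delsarte bound.

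\subsection{The bounds $A_k(n,d,w)$ and their exponents}

Let $\mathcal C_k$ be the collection of codes of size at most $k$. For $x:\mathcal C_k\to\R$ and $D\in\mathcal C_k$, let $M_{k,D}(x)$ be the matrix $(x(S\cup S'))$, indexed by the codes $S\supseteq D$ with $|D|+2|S\setminus D|\le k$. Then
\begin{align}\label{Ak}
A_k(n,d,w):=\max\Big\{\sum_{u\in F}x(\{u\})\ \Big|\ &x(\emptyset)=1,\ x(S)=0\text{ if }d_{\min}(S)<d,\\[-1em]
&M_{k,D}(x)\text{ is positive semidefinite for all }D\in\mathcal C_k\Big\}.\notag
\end{align}
These numbers decrease with $k$, and $A_2(n,d,w)$ is the Delsarte bound. Up to the numbering of the levels, they form the Lasserre hierarchy (cf.~\cite{lau}). Replacing $F$ by $\F_2^n$ gives the bound $A_k(n,d)$ of \cite{gms}.

\begin{theorem}\label{main}
For every $k\ge2$ and $\omega\in(0,1/2]$ there is a positive $\delta_0<2\omega(1-\omega)$ with the following property. If $w/n\to\omega$ and $d/n\to\delta$, where $\delta_0<\delta<2\omega(1-\omega)$, then
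\[
A_k(n,d,w)=e^{o(n)}A_2(n,d,w).
\]
\end{theorem}

\begin{corollary}\label{cube}
For every $k\ge2$ there is a $\delta_0<1/2$ such that $A_k(n,d)=e^{o(n)}A_2(n,d)$ whenever $d/n\to\delta\in(\delta_0,1/2)$.
\end{corollary}
\begin{proof}
Take $w=\lfloor n/2\rfloor$. Extending a solution by zeros gives $A_k(n,d)\ge A_k(n,d,w)$. Restricting a translation invariant solution to $F$ gives $A_2(n,d,w)\ge A_2(n,d)/(n+1)$.
\end{proof}

Salmon \cite{sal2} has expressed the exponent of $A_2(n,d)$ by elliptic integrals. In the range of Corollary~\ref{cube}, his formula is therefore also the exponent of $A_k(n,d)$.

\subsection{Repairing a product solution}

For a function $G$ on a product of two probability spaces, $\|G\|$ denotes the norm of the operator $f\mapsto\E_v\,G(\cdot,v)f(v)$ between the two $L^2$-spaces. Sets of words carry the uniform measure. Our starting point, proved in Appendix~1, is that the Delsarte program has nearly optimal solutions of bounded density.

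\begin{proposition}\label{bounded}
Let $w/n\to\omega\in(0,1/2]$ and $d/n\to\delta\in(0,2\omega)$. There are functions $K:F\times F\to[0,2]$, depending only on the distance and vanishing at all distances less than $d$, with $\|K-1\|\le e^{o(n)}/A_2(n,d,w)$.
\end{proposition}

The natural candidate for \eqref{Ak} is now $x(S)=\rho^{|S|}\prod_{\{u,v\}\subseteq S}K(u,v)$. For $k\ge4$ it need not be feasible. We show that its quadratic form is at least a positive main term minus an error term. At low rates, the error term is exponentially smaller than an average of main terms of \emph{other} product solutions. In those solutions the words have several types, and each type has prescribed entries on a small set of coordinates. Adding them with small weights removes the error and creates a smaller one. After a bounded number of rounds, what is left is absorbed by actual codes of size at most $k$. The first solution keeps a constant share of the weight, so the exponent is preserved.

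\subsection{Comparison with earlier results}

Lower bounds on the Delsarte optimum were found by Samorodnitsky \cite{sam} and by Navon and Samorodnitsky \cite{ns}. The upper bounds of \cite{mrrw} were recently improved within the Delsarte program \cite{oai,gjl}, and Salmon \cite{sal1,sal2} then determined its exponent for unrestricted binary codes and for spherical codes. The linear programming hierarchy of \cite{cjj} collapses to the Delsarte bound for nonlinear codes, but it does not contain the semidefinite constraints of \eqref{Ak}. The lack of an asymptotic analysis of the Lasserre hierarchy is noted in \cite[Section~1.4]{gjl}.

The obstacle problem in Appendix~1 is a constant weight analogue of the one in \cite{sal2}, which builds on \cite[Chapter~1]{oai}. We do not solve it, but use symmetrization. The passage from subharmonic functions to polynomials with positive coefficients is in the spirit of \cite{be}.

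Product solutions are Kirkwood's superposition approximation from statistical physics. They were used for cliques in random graphs in \cite{fk,mpw}. Their failure in degree four, observed by Kelner, is repaired for random graphs in \cite{hkprs,bhkkmp}. Our error terms are of the same kind. Here the graph is not random, and the repair is different.

\section{Preliminaries on invariant polynomials}\label{prel}

In Sections~\ref{prel} and~\ref{constr} we fix $k$ and $\omega$, and write
\[
\delta=2\omega(1-\omega)(1-2\sqrt\tau),\qquad r=\tau n,\qquad L=\ln(1/\tau),\qquad R=e^{Lr},\qquad c=\frac1{100k}.
\]
A \emph{constant} depends only on $k$ and $\omega$. This applies to $O(\cdot)$ and to the letter $C$, whose value may change from line to line. We take $\tau$ small and then $n$ large. In these two sections, $o(1)$ is a quantity that tends to $0$, uniformly in all other choices, when first $n\to\infty$ and then $\tau\to0$. Thus $n^{O(1)}$, $C^r$ and $L^{O(r)}$ are all $R^{o(1)}$.

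The linear programming argument of \cite{mrrw} gives $\limsup\frac1n\ln A_2(n,d,w)\le-y\ln y-(1-y)\ln(1-y)$, where $y\in(0,\omega)$ solves $\delta/2=(\omega(1-\omega)-y(1-y))/(1+2\sqrt{y(1-y)})$. As $y/\tau\to1$ for $\tau\to0$, we have
\begin{align}\label{upper}
A_2(n,d,w)\le R^{1+o(1)}.
\end{align}

For $u,v\in F$ put
\[
z(u,v):=\frac{|u\cap v|-w^2/n}{\omega(1-\omega)\sqrt{rn}}.
\]
The condition $d_H(u,v)\ge d$ reads $z\le2+o(1)$. A pair is \emph{good} if $d_H(u,v)\ge d$ and $z\ge-L$. For a tuple of words, $\chi$ is $1$ if all its pairs are good, and $0$ otherwise.

We consider sets $J$ of coordinates with $|J|\le\sqrt{rn}/L^2$, and put $n'=n-|J|$. A \emph{$J$-cell} consists of the words in $F$ with a prescribed restriction to $J$. Let $u_1,\dots,u_m$, with $m\le2k$, be independent and uniform in given $J$-cells, and let $\omega_\alpha n'$ be the weight of $u_\alpha$ outside $J$. For $T\subseteq[m]$ with $|T|\ge2$ define
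\[
Z_T:=\frac1{\sqrt{rn}}\Big(\Big|\bigcap_{\alpha\in T}u_\alpha\setminus J\Big|-n'\prod_{\alpha\in T}\omega_\alpha\Big),\qquad |Z|:=\sum_T|Z_T|.
\]
An $S_{n'}$-invariant polynomial in the entries of the words is a polynomial in $Z$ of at most the same degree. For $m=2$ we have $z=Z/(\omega(1-\omega))+O(L^{-2})$.

Let $q_0$ be the product distribution on $\{0,1\}^m$ with marginals $\omega_\alpha$. Outside $J$, the words consist of $n'$ independent columns with law $q_0$, conditioned on the weights. This event has probability $n^{-O(1)}$. By Stirling's formula, a possible value of $Z$ has probability $n^{O(1)}e^{-n'\mathrm{KL}(q\|q_0)}$, where $q$ is the corresponding empirical distribution of the columns. Pinsker's inequality and Taylor expansion give
\begin{align}\label{prob}
\Pr[Z]\le n^{O(1)}e^{-r|Z|^2/C},\qquad \Pr[Z]\ge C^{-r}\ \text{ if }|Z|\le1,\qquad \Pr[z]=e^{-r(z^2/2+o(1))}\ \text{ if }|z|\le L.
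\end{align}
The last two estimates hold at all points of the relevant lattice, which has spacing of order $1/\sqrt{rn}$. In particular $\E\,e^{O(r)|Z|}\le C^r$.

Write $\|P\|_*$ for the sum of the absolute values of the coefficients of a polynomial $P$.

\begin{lemma}\label{norms}
Let $P,P'$ be polynomials in $Z$ of degree $O(r)$. Then $C^{-r}\|P\|_*\le\|P\|_2\le C^r\|P\|_*$, and hence $\|PP'\|_2\le C^r\|P\|_2\|P'\|_2$. If $m=2$, then also $\|P\|_*\le C^r\,\E[\chi|P|]$.
\end{lemma}
\begin{proof}
The upper bound follows from $|Z|^j\le j!\,r^{-j}e^{r|Z|}$. For the lower bounds, use Lagrange interpolation on a grid of lattice points with $\deg P+1$ equally spaced values of each variable, spanning a small box of constant size around $0$. This bounds $\|P\|_*$ by $C^r$ times the maximum of $|P|$ on the grid. Now apply \eqref{prob}.
\end{proof}

\subsection{Kernels}

A \emph{kernel} is a function of $z$ on a product of two $J$-cells. For a kernel $G$, let $G_{\le t}$ be its orthogonal projection onto the polynomials of degree at most $tr$.

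\begin{lemma}\label{spec}
For each constant $t\ge1$ we have $\|G_{\le t}\|\le\|G\|$,
\[
\|G-G_{\le t}\|\le R^{-t/2+o(1)}\|G\|_2,\qquad\text{and}\qquad\|G_{\le t}\|_\infty\le R^{t/2+o(1)}\|G\|_2 .
\]
\end{lemma}
\begin{proof}
The functions on a cell form a multiplicity-free $S_{n'}$-module with constituents $S^{(n'-j,j)}$, of dimension $m_j\ge\binom{n'}{j}/(n+1)$. A polynomial kernel of degree $j$ acts only on the constituents of index at most $j$. Counting dimensions, we see that the component $G_j$ of $G$ along the $j$-th orthogonal polynomial acts only on the $j$-th constituent, as a multiple of an isometry. So $\|G_j\|=\|G_j\|_2/\sqrt{m_j}$ and $\|G\|=\max_j\|G_j\|$. Since $m_j\ge R^{t-o(1)}$ for $j>tr$, this gives the first two claims. The third follows from Lemma~\ref{norms} and $|Z|\le\tau^{-1/2}$.
\end{proof}

Let $\varepsilon>0$ be a small constant, chosen in Proposition~\ref{product}, and put $\Lambda_0:=R^{1-c}$. A kernel $K$ is \emph{$\Lambda$-admissible} if
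\[
0\le K\le2\chi\qquad\text{and}\qquad\|K-1\|\le\varepsilon/\Lambda .
\]
A kernel $\Psi$ is \emph{$t$-flat} if $|\Psi|\le R^{o(1)}\chi$ and $\Psi_{\le t}$ is identically $0$ or identically $1$.

\begin{lemma}\label{kernels}
Fix two $J$-cells and a constant $t>2$.
\begin{itemize}
\item[(i)] There is a $\Lambda_0$-admissible kernel $K^0\ge\chi/2$.
\item[(ii)] There is a $t$-flat kernel $\widetilde K$ with $\widetilde K_{\le t}=1$.
\item[(iii)] Let $\Psi$ be $t$-flat and $\gamma\le\tau^{2/(t-2)}$. Let $J'\supseteq J$ with $|J'\setminus J|\le C\gamma\sqrt{rn}$. Then the restriction of $\Psi$ to any two $J'$-subcells is a linear combination of two $\Lambda_0$-admissible kernels, with coefficients of size at most $R^{o(1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $P(z)$ have degree at most $(2-c)r$. Put $a=\sqrt{4-2c}$ and $B=\max_{|z|\le a}|P(z)|e^{-rz^2/2}$, where $z$ is real. The Mhaskar--Saff inequality for the Gaussian weight \cite[Section~III.2]{st} states that
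\[
|P(z)|e^{-rz^2/2}\le B\exp\Big(-r\int_a^{|z|}\sqrt{y^2-a^2}\,dy\Big)\qquad(|z|\ge a).
\]
We use it for $|z|\le L$. For $|z|>L$ we use Chebyshev's bound $|P(z)|\le(C|z|)^{2r}B$. Since $a<2$, \eqref{prob} gives $\E[(1-\chi)|P|]\le e^{-r/C}B$.

By a theorem of Coppersmith and Rivlin \cite{cr}, a polynomial of degree $j\le N$ that is bounded by $1$ on $\{0,\dots,N\}$ is bounded by $e^{O(1+j^2/N)}$ on $[0,N]$. Apply this on a subinterval of $[-a,a]$ of length $\tau^{1/4}$ that contains a point where $B$ is attained. It contains on the order of $r\tau^{-1/4}$ lattice points, and the weight varies on it by a factor $e^{o(1)r}$. Hence $B\le e^{o(1)r}\E[\chi|P|]$.

It follows that $|\E[(1-\chi)P]|\le\frac12\E[\chi|P|]$ for all such $P$. By the Hahn--Banach theorem there is a kernel $h$ with $|h|\le\frac12$ and $\E[(1-\chi)P]=\E[\chi hP]$ for all such $P$. Then $K^0=\chi(1+h)$ satisfies $K^0_{\le2-c}=1$. So $\|K^0-1\|\le R^{-1+c/2+o(1)}$ by Lemma~\ref{spec}.

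(ii) Lemma~\ref{norms} gives $|\E P|\le C^r\E[\chi|P|]$ if $\deg P\le tr$. Apply the Hahn--Banach theorem again.

(iii) Let $\E'$ denote expectation on the subcells. The density $\Xi$ of the new law of $z$ with respect to the old one is proportional to the probability, given $z$, of the prescribed entries on $J'\setminus J$. That probability is proportional to a product of falling factorials of the numbers of columns $00,01,10,11$. So
\[
\Xi(z)=\Xi(0)\prod_{i=1}^{|J'\setminus J|}(1+b_iz),\qquad |b_i|\le C\sqrt\tau,
\]
and $\Xi(0)\le C^r$ by \eqref{prob}. The coefficient of $z^j$ is at most $\Xi(0)(C\gamma r)^j/j!$ in absolute value. So the terms of degree above $(t-2)r$ sum to a function $\Xi_1$ with $|\Xi_1|\le C^r\gamma^{(t-2)r}e^{r|z|}\le C^rR^{-2}e^{r|z|}$.

Put $\kappa=\Psi_{\le t}\in\{0,1\}$. If $\deg P\le2r$, then
\[
|\E'[(\Psi-\kappa)P]|=|\E[(\Psi-\kappa)P\,\Xi_1]|\le R^{-2+o(1)}\|P\|_* .
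\]
By Lemmas~\ref{norms} and~\ref{spec}, $\|\Psi-\kappa\|\le R^{-1+o(1)}$ on the subcells. Take $K^0$ from (i) on the subcells. For a suitable $\lambda=R^{-o(1)}$, the kernel $K'=K^0+\lambda(\Psi-\kappa K^0)$ is $\Lambda_0$-admissible, and $\Psi=\kappa K^0+(K'-K^0)/\lambda$.
\end{proof}

\subsection{Replacing a polynomial by prescribed coordinates}

\begin{lemma}\label{freeze}
Let $\mu$ be the uniform measure on a product of at most $2k$ $J$-cells. Let $D,C_0\ge1$ be constants and $\gamma=\tau^{1/(10D)}$. If $P$ is a polynomial in $Z$ with $\deg P\le Dr$ and $\|P\|_2\le1$, then
\[
P\mu=\sum_ic_i\mu_i+\Delta\mu+\nu,\qquad \sum_i|c_i|\le R^{1/10+o(1)} .
\]
Each $\mu_i$ is the uniform measure on a product of $J_i$-subcells, where $J_i\supseteq J$ and $|J_i\setminus J|\le C\gamma\sqrt{rn}$. The signed measure $\nu$ has total variation at most $R^{-C_0}$. The function $\Delta$ satisfies $|\Delta|\le R^{-C_0}e^{r|Z|}$, where only the variables that occur in $P$ are counted in $|Z|$.
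\end{lemma}
\begin{proof}
We use only the variables that occur in $P$. Let $N\ge Dr$ with $N=O(r)$. Consider the Taylor polynomial of degree $N$ of $\lambda\mapsto e^{\gamma r\langle\lambda,Z\rangle}$. Its coefficient at $\lambda^{\mathbf j}$ is $(\gamma r)^{|\mathbf j|}Z^{\mathbf j}/\mathbf j!$. By Lagrange interpolation, this coefficient is a combination of the values at points $\lambda$ with coordinates in $\{0,1/N,\dots,1\}$, with total weight at most $C^N$. At these points the Taylor remainder is at most $\gamma^Ne^{r|Z|}$. So $P$ is a combination of the functions $e^{\gamma r\langle\lambda,Z\rangle}$ with total weight at most $C^r\gamma^{-Dr}=R^{1/10+o(1)}$, plus an error $\Delta$ with $|\Delta|\le C^r\gamma^{N-Dr}e^{r|Z|}$. We take $N/r$ large enough to obtain the stated bound on $\Delta$.

Next, $\gamma r\langle\lambda,Z\rangle$ is a sum over the columns of terms of size $O(\gamma\sqrt\tau)$ with $q_0$-mean zero. So $e^{\gamma r\langle\lambda,Z\rangle}\mu$ is a multiple, by a factor at most $C^r$, of the restriction of a product distribution $q^{\otimes n'}$ to the words of the correct weights. Here $q\ge(1-\theta)q_0$ with $\theta=C\gamma\sqrt\tau$. Write $q=(1-\theta)q_0+\theta q_1$, and condition on the set of columns drawn from $q_1$ and on their values. What remains is a multiple of the uniform measure on a product of subcells. More than $2\theta n'$ columns are drawn from $q_1$ with probability at most $e^{-\theta n'/3}$. Since $\theta n'\ge r\tau^{-1/3}$, these cases can be put in $\nu$.
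\end{proof}

\section{Construction of a feasible solution}\label{constr}

For $x:\mathcal C_{2k}\to\R$, consider the quadratic form
\[
\mathcal M_x(\xi):=\sum_{S,S'\in\mathcal C_k}\xi(S)\xi(S')\,x(S\cup S')\qquad(\xi\in\R^{\mathcal C_k}).
\]
Every $M_{k,D}(x)$ is a principal submatrix of its matrix, so it suffices to make $\mathcal M_x$ nonnegative. Inequalities between forms are meant for all $\xi$, and no choice below depends on $\xi$. A form is \emph{negligible} if it is at most $CR^{-1}\E\,\xi(S)^2$ for some random $S\in\mathcal C_k$ with $d_{\min}(S)\ge d$.

\subsection{Product solutions}

Let $\Lambda_0\le\Lambda\le R^{1+c}$. A \emph{model} of size $\Lambda$ consists of a set $J$, at most $k$ $J$-cells $F_\alpha$ (repetitions allowed), numbers $\lambda_\alpha\in(0,\Lambda]$, and $\Lambda$-admissible kernels $K_{\alpha\beta}=K_{\beta\alpha}$ on $F_\alpha\times F_\beta$ for all $\alpha,\beta$.

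Let $X$ be the disjoint union of the cells, with the measure $m$ that spreads mass $\lambda_\alpha$ uniformly over $F_\alpha$. The kernels define a function $K$ on $X\times X$, and we put $G=K-1$. For $S,U\subseteq X$ write
\[
m(S)=\prod_{u\in S}m(u),\quad K(S)=\prod_{\{u,v\}\subseteq S}K(u,v),\quad K(S,U)=\prod_{u\in S,\,v\in U}K(u,v),\quad y(S)=m(S)K(S).
\]
If $y(S)\ne0$, the elements of $S$ are distinct words and form a code of minimum distance at least $d$. We then write $\xi(S)$ for the value of $\xi$ at this code, taken to be $0$ if $|S|>k$. The \emph{solution of the model} assigns to a code the sum of $y(S)$ over all $S\subseteq X$ that give this code. It has $x(\emptyset)=1$ and objective value $\sum\lambda_\alpha$.

Define
\begin{align}\label{palm}
\bar\xi(W):=\sum_{U\subseteq X}\xi(W\cup U)\,y(U)K(W,U),\qquad Q(\xi):=\sum_{W\subseteq X}y(W)\,\bar\xi(W)^2 .
\end{align}
For a tuple $\bv$ of distinct elements of $X$, put $f_W(\bv)=K(\bv)K(W,\bv)\,\bar\xi(W\cup\bv)$. For other tuples put $f_W(\bv)=0$. For a bipartite graph $H\subseteq[a]\times[b]$, let $G_H:L^2(m^b)\to L^2(m^a)$ be the integral operator given by $\prod_{(i,j)\in H}G(u_i,v_j)$. Finally, let
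\[
\mathcal E(\xi):=\sum_H\sum_Wy(W)\,\|G_Hf_W\|_2^2,
\]
where $H$ ranges over the graphs with $1\le a\le b\le k$ and $|H|>a$. We call $Q$ the \emph{main term} and $\mathcal E$ the \emph{error term} of the model.

\begin{proposition}\label{product}
If $\varepsilon$ is a sufficiently small constant, the solution $x$ of any model satisfies $\mathcal M_x\ge\frac12Q-C\mathcal E$.
\end{proposition}
\begin{proof}
Write $W=S\cap S'$, $U=S\setminus W$ and $U'=S'\setminus W$. Then
\[
\mathcal M_x(\xi)=\sum_{W,U,U'}y(W)\cdot\xi(W\cup U)y(U)K(W,U)\cdot\xi(W\cup U')y(U')K(W,U')\cdot K(U,U').
\]
We need not require the three sets to be disjoint, since $K$ vanishes on the diagonal. Expand $K(U,U')=\prod(1+G(u,v))$ as a sum over bipartite graphs, and sum first over their isolated vertices. This gives
\[
\mathcal M_x(\xi)=\sum_Wy(W)\sum_{a,b\le k}\frac1{a!\,b!}\sum_H\langle f_W,G_Hf_W\rangle,
\]
where $H\subseteq[a]\times[b]$ has no isolated vertices. The empty graph contributes $Q$.

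As $K^2\le2K$, we have $\sum_Wy(W)\|f_W\|^2_{L^2(m^a)}\le CQ$ for each $a$. On $L^2(m)$ the operator $G$ has norm at most $k\varepsilon$. So the nonempty perfect matchings contribute at most $Q/4$ in absolute value, if $\varepsilon$ is small. For any other graph we may assume $a\le b$ by symmetry, and then $|H|>a$. For these graphs use $|\langle f,G_Hf'\rangle|\le\varepsilon\|f\|_2^2+\varepsilon^{-1}\|G_Hf'\|_2^2$.
\end{proof}

\subsection{Absorbing the error term}

\begin{proposition}\label{absorb}
Let $\mathcal E$ be the error term of a model with $|J|\le\frac12\sqrt{rn}/L^2$. Then $R^{-5k}\mathcal E$ is negligible. Moreover, there is a random model of size $\Lambda_0$, with $|J'|\le|J|+\sqrt{rn}/L^3$ and main term $Q'$, such that
\[
\mathcal E\le R^{-1/2}\,\E Q'+(\text{a negligible form}).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: reduction to one term.} Insert \eqref{palm} in $f_W$, and split all sums according to the numbers of words and their cells. By the Cauchy--Schwarz inequality, $\mathcal E$ is at most $C$ times a sum of boundedly many terms
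\begin{align}\label{term}
\Lambda^{a+e+2e'}\,\E_{\bu}\,\chi(\bu)\,\big\|G_H\big((\xi\Phi)(\bu,\cdot)\big)\big\|_2^2 .
\end{align}
Here $\bu$ is an $e$-tuple, which lists $W$, and the free argument is an $e'$-tuple $\bv$, with $b\le e'$ and $e+e'\le k$. Each word is uniform in a given cell. The function $\Phi$ is the product of the kernels $K$ over the $q\le k^2$ pairs in $(\bu,\bv)$ that are not contained in $\bu$. The operator $G_H$ is now taken with respect to probability measures, and it averages over the last $e'-b$ words of $\bv$.

The function $\chi(\bu)\Phi$ is bounded and vanishes unless all pairs are good. So \eqref{term} is at most $C\Lambda^{3k}\E\,\xi(S)^2$ for a random code $S$ with $d_{\min}(S)\ge d$. This proves the first claim.

\emph{Step 2: the gain.} Number the edges of $H$. Replace the kernel $G$ on the $i$-th edge by $G'=G_{\le t_i}$, where $t_i=10k+t_1+\dots+t_{i-1}$, and call the resulting operator $G'_H$. An operator given by a product of kernels on distinct edges has norm at most the operator norm of one factor times the maximum norms of the others. To see this, fix all words except the two on that edge. Telescoping and Lemma~\ref{spec} now give $\|G_H-G_H'\|\le R^{-5k+o(1)}$. So we may replace $G_H$ by $G'_H$ in \eqref{term}, at the cost of a factor $2$ and a negligible form.

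The operator $G_H'^*G_H'$ is given by $\Gamma(\bv,\bv')=\prod_{i=1}^a\Gamma_i(\bv,\bv')$, where
\[
\Gamma_i(\bv,\bv')=\E_u\prod_{j:(i,j)\in H}G'_{ij}(u,v_j)G'_{ij}(u,v'_j),\qquad
\|\Gamma_i\|_2^2=\E_{u,u'}\prod_{j:(i,j)\in H}(G'_{ij}G_{ij}'^*)(u,u')^2 .
\]
All these functions are invariant polynomials of degree $O(r)$. Also $\|G'G'^*\|_2\le\|G\|\,\|G\|_2\le1/\Lambda$. Since $|H|\ge a+1$, Lemma~\ref{norms} gives
\begin{align}\label{gain}
\|\Gamma\|_2\le C^r\Lambda^{-a-1}.
\end{align}

\emph{Step 3: splitting $\Phi$.} Choose a constant $s_0\ge1$ with $\deg\Gamma\le s_0r$, and put $s_i=30(2q+1)s_{i-1}$ for $1\le i\le q+1$. For a factor $K$ of $\Phi$, let $P_0=K_{\le s_0}$ and $P_i=K_{\le s_i}-K_{\le s_{i-1}}$. Take $\widetilde K$ from Lemma~\ref{kernels}(ii) with $t=2s_{q+1}$, and write
\[
K=\sum_{i=0}^{q+1}\widetilde KP_i+K^\dagger .
\]
On good pairs, $|P_i|\le R^{o(1)}$ by Lemma~\ref{norms}. Hence $\widetilde KP_i$ is $s_{i-1}$-flat for $i\ge1$, and $K^\dagger$ is $s_{q+1}$-flat.

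Expand the product $\Phi$. It has $q$ factors, so in each of the resulting terms some index $i\in\{1,\dots,q+1\}$ is unused. Collect the polynomials $P_j$ with $j<i$. The term then has the form $P\Psi$, where $\Psi$ is a product of $s_i$-flat kernels on the $q$ pairs, and $P$ is a polynomial in the variables $Z_T$ of these pairs with $\deg P\le qs_{i-1}r$ and $\|P\|_*\le C^r$. By the Cauchy--Schwarz inequality it suffices to bound
\begin{align}\label{term2}
\Lambda^{a+e+2e'}\,\E\big[\chi(\bu)\,(\xi\Psi)(\bu,\bv)\,(\xi\Psi)(\bu,\bv')\,\mathcal P\big],\qquad \mathcal P:=P(\bu,\bv)P(\bu,\bv')\Gamma(\bv,\bv').
\end{align}

\emph{Step 4: prescribing coordinates.} By \eqref{gain}, $\|\mathcal P\|_2\le C^r\Lambda^{-a-1}$. Apply Lemma~\ref{freeze} to $\mathcal P$, after normalizing, with $D=(2q+1)s_{i-1}$ and $C_0$ large. Note that $\gamma\le\tau^{2/(s_i-2)}$.

The contribution of $\nu$ to \eqref{term2} is negligible, since $2|\xi(S)\xi(S')|\le\xi(S)^2+\xi(S')^2$. Now consider $\Delta$. Where the integrand is nonzero, the variables of $\mathcal P$ that involve $\bu$ belong to good pairs, so they are $O(L)$. There we have $|\Delta|\le R^{C-C_0}e^{r|Z(\bv,\bv')|}$, with $C$ independent of $C_0$. The exponential has $L^2$-norm at most $C^r$. So this contribution is negligible too, by the Cauchy--Schwarz inequality for fixed $\bu$.

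Under each $\mu_i$ all words are independent. So, up to a negligible form, \eqref{term2} is at most $R^{1/10+o(1)}\Lambda^{e+2e'-1}$ times an average of forms
\begin{align}\label{term3}
\E_{\bu}\,\chi(\bu)\big(\E_{\bv}\,(\xi\Psi)(\bu,\bv)\big)^2,
\end{align}
in which the words are uniform in $J'$-cells, with $|J'\setminus J|\le C\gamma\sqrt{rn}\le\sqrt{rn}/L^3$. By Lemma~\ref{kernels}(iii), at the cost of a further factor $R^{o(1)}$ we may assume that all factors of $\Psi$ in \eqref{term3} are $\Lambda_0$-admissible.

\emph{Step 5: recognizing a main term.} Define a model of size $\Lambda_0$ with one cell for each of the $e+e'$ words in \eqref{term3}. Use the factors of $\Psi$ as kernels on the $q$ pairs of cells where they are given. On all other pairs, including $\alpha=\beta$, use $K^0$. Put $\lambda_\alpha=t_\alpha\Lambda_0$, where the $t_\alpha$ are independent and uniform in $\{1,\dots,k+1\}/(k+1)$.

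In this model $\bar\xi(\bu)$ is a polynomial of degree at most $k$ in the $t_\alpha$. The coefficient of the product of those $t_\alpha$ that belong to $\bv$ is $\Lambda_0^{e'}\E_{\bv}\,\xi\Psi$. By interpolation, its square is at most $C\,\E_t\,\bar\xi(\bu)^2$. Since $K^0\ge\chi/2$, it follows that \eqref{term3} is at most $C\Lambda_0^{-e-2e'}\E_tQ'$.

Altogether, the factor in front of the averaged main terms is at most $R^{1/10+o(1)}\Lambda^{-1}(\Lambda/\Lambda_0)^{2k}\le R^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Fix $\tau$ small enough for the results above. Let $\eta>0$, and put $\Lambda=\max\{\Lambda_0,e^{-\eta n}A_2(n,d,w)\}$. By \eqref{upper}, $\Lambda\le R^{1+c}$. There is a $\Lambda$-admissible kernel on $F\times F$. Indeed, if $\Lambda=\Lambda_0$ we take $K^0$. Otherwise we take $K\chi$ with $K$ from Proposition~\ref{bounded}; this differs from $K$ by at most $2\Pr[z<-L]^{1/2}\le R^{-2}$ in norm.

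Start from the model with $J=\emptyset$, the single cell $F$, this kernel, and $\lambda_1=\Lambda$. Apply Proposition~\ref{absorb} repeatedly. This gives a random sequence of models, with solutions $x_i$, main terms $Q_i$ and error terms $\mathcal E_i$ for $0\le i\le20k$. Put
\[
x':=\sum_{i=0}^{20k}R^{-i/4}\,\E x_i .
\]
By Proposition~\ref{product}, $\mathcal M_{x'}\ge\sum_iR^{-i/4}(\frac12\E Q_i-C\,\E\mathcal E_i)$. Up to a negligible form, $C\,\E\mathcal E_i\le\frac12R^{-1/4}\E Q_{i+1}$ for $i<20k$. The last error term has weight $R^{-5k}$, which makes it negligible. Hence
\[
\mathcal M_{x'}(\xi)\ge-CR^{-1}\E\,\xi(S)^2
\]
for a random $S\in\mathcal C_k$ with $d_{\min}(S)\ge d$.

Let $T$ be a uniformly random subset of $S$, and define $x''(D)=\Pr[D\subseteq T]$. Then $\mathcal M_{x''}(\xi)=\E(\sum_{D\subseteq T}\xi(D))^2$, which is at least $4^{-k}\E\,\xi(S)^2$ by M\"obius inversion. So $x=x'+x''$ satisfies $\mathcal M_x\ge0$. It vanishes on codes of minimum distance less than $d$, it has $x(\emptyset)\le3$, and its objective value is at least $\Lambda$. Dividing by $x(\emptyset)$ gives, for large $n$,
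\[
\tfrac13e^{-\eta n}A_2(n,d,w)\le A_k(n,d,w)\le A_2(n,d,w).
\]
As $\eta$ was arbitrary, the theorem follows. \qed

\section{Concluding remarks}

The bound $B_4(n,d,w)$ of \cite{pol} arises from $A_4(n,d,w)$ by replacing $M_{4,\emptyset}$ with $M_{2,\emptyset}$. For this bound no repair is needed. Take $K$ from Proposition~\ref{bounded} and $x(S)=\rho^{|S|}K(S)$, with $\rho=1/(4|F|\,\|K-1\|)$. For $|D|\le2$ put $\phi_u=\rho K(D,\{u\})\le4\rho$. The matrix indexed by $D$ and the codes $D\cup\{u\}$ has the quadratic form
\[
x(D)\Big[\Big(a_0+\sum_ua_u\phi_u\Big)^2+\sum_ua_u^2\phi_u+\sum_{u,v}a_u\phi_u(K(u,v)-1)a_v\phi_v\Big]\ge0 .
\]
So $A_3$ and $B_4$ have the Delsarte exponent for all $\omega$ and $\delta$ as in Proposition~\ref{bounded}.

For $A_k$ with $k\ge4$, the proof needs $C^r$ to be less than a small power of $R$, and this is where the low rate enters. Theorem~\ref{main} says nothing about higher rates, or about $k\to\infty$ at a fixed distance. In particular it does not determine the exponent of $A(n,d,w)$. It does show that, as $\delta$ approaches the Plotkin point, an exponential improvement on the Delsarte bound by the programs \eqref{Ak} requires $k$ to tend to infinity.

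\section*{Appendix 1: bounded solutions of the Delsarte program}

We prove Proposition~\ref{bounded}. The notation is independent of Sections~\ref{prel} and~\ref{constr}. Put $N=\binom nw$ and $\beta=\delta/2<\omega$. We use standard potential theory \cite{ran,st}. In particular, the value of a subharmonic function at an endpoint of an arc is its upper limit along the arc.

\subsection*{The dual program}

For a real polynomial $f(s)=\sum_{i=0}^wf_is^i$, let $T_f$ be the $F\times F$ matrix with entry $f_i/(\binom wi\binom{n-w}i)$ at distance $2i$. Let $E_0,\dots,E_w$ be the primitive idempotents of the Johnson scheme, and $\hat f_j=\tr(E_jT_f)/N$. The dual form of the Delsarte bound \cite{del} is
\begin{align}\label{dual}
A_2(n,d,w)\le Nf(0)/f(1)\quad\text{if } f(1)>0,\ \ \hat f_j\ge0\text{ for all }j,\ \ f_i\le0\text{ for all }i\ge d/2 .
\end{align}
For $p\in[0,1]$ and $\zeta\in\C$ put
\begin{align}\label{abs}
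a=1-p+p\zeta,\qquad b=p+(1-p)\zeta,\qquad s=1-\frac{\zeta}{ab},\qquad f^{[p]}(\zeta)=a^{n-w}b^wf(s).
\end{align}
If $\zeta=e^{i\varphi}$, then $s=-\sigma$ with $\sigma/(1+\sigma)=4p(1-p)\sin^2(\varphi/2)$, and $|a|=|b|=(1+\sigma)^{-1/2}$.

\begin{alemma}\label{weyl}
We have $|f(-\sigma)|\le(1+\sigma)^{n/2}\sum_j|\hat f_j|$ for $\sigma\ge0$. For $j\le w$, the coefficient of $\zeta^j$ in $\int_0^1(1-\zeta)f^{[p]}(\zeta)\,dp$ is $\hat f_j/(n-2j+1)$.
\end{alemma}
\begin{proof}
Let $Y=U\,\mathrm{diag}(1,\zeta)\,U^*$ with $U\in U(2)$ and $|U_{01}|^2=p$. Then $Y$ has diagonal $(a,b)$ and determinant $\zeta$. Extending $T_f$ by zeros to $(\C^2)^{\otimes n}$, we get $f^{[p]}(\zeta)=\tr(T_fY^{\otimes n})/N$. For $|\zeta|=1$ the matrix $Y$ is unitary, which gives the first claim.

By Schur--Weyl duality, $f^{[p]}(\zeta)=\sum_j\hat f_j\langle e_j,\pi_j(Y)e_j\rangle$, where $e_j$ is a unit vector in the irreducible representation $\pi_j$ with character $\zeta^j+\dots+\zeta^{n-j}$. Average over $U$. Then $p$ is uniform in $[0,1]$, and each matrix coefficient becomes the character divided by $n-2j+1$.
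\end{proof}

\subsection*{An obstacle problem}

Fix $\ell<0$ and $\alpha\in(0,1)$. Let $\mathcal U$ be the class of subharmonic functions $u$ on $\C$ with $u(s)\le\omega\ln|s|+O(1)$ at infinity and
\[
u(e^{i\varphi})\le0\quad(\alpha\le|\varphi|\le\pi),\qquad u(-\sigma)\le\ell+\tfrac12\ln(1+\sigma)\quad(\alpha\le\sigma\le1/\alpha).
\]
Its members are bounded by the continuous solutions of the two Dirichlet problems outside this arc and outside this segment. So the regularized supremum of $\mathcal U$ lies in $\mathcal U$, and from now on $u$ denotes this largest member. It is invariant under conjugation. By Poisson modification it is harmonic off the arc and the segment. Thus $u$ is a constant plus $\int\ln|s-t|\,d\mu(t)$, for a measure $\mu$ of mass at most $\omega$ on these two sets.

\begin{alemma}\label{obst}
\begin{itemize}
\item[(i)] $u(s)\le u(|s|)$ for all $s$.
\item[(ii)] $V(\sigma):=u(-\sigma)-\frac12\ln(1+\sigma)$ satisfies $V(\sigma')\le V(\sigma)$ if $0\le\sigma\le\sigma'$ and $\sigma\sigma'\le1$.
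\item[(iii)] For $p,\theta\in(0,1)$, and with the notation \eqref{abs}, the function $\tilde u(\zeta)=u(\theta s)+(1-\omega)\ln|a|+\omega\ln|b|$ satisfies $\tilde u(\zeta)\le\tilde u(|\zeta|)$ for $|\zeta|<1$.
\end{itemize}
\end{alemma}
\begin{proof}
(i) Let $\varrho$ be the reflection in a line through $0$ other than the real axis. On the side of the line that contains the positive axis, replace $u$ by $\max(u,u\circ\varrho)$. The result lies in $\mathcal U$, so $u\circ\varrho\le u$ on that side. Choose $\varrho$ to exchange $s$ and $|s|$.

(ii) In the same way, replace $u$ in the unit disc by its maximum with $u(1/\bar s)+\frac12\ln|s|$. The result lies in $\mathcal U$, since $\omega\le\frac12$. Regard $v=u-\frac12\ln|1-s|$ as a function of $y=(1+s)/(1-s)$. It is subharmonic on $\C$, and we have shown that $v(-y)\le v(y)$ for $\re y\ge0$. So $h(t)=\max\{v(y)\mid y^2=t\}$ is subharmonic, has logarithmic growth, and satisfies $h(y^2)=v(y)$ for $\re y\ge0$.

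Let $S$ be the set of $t>0$ that correspond to points of the segment and have $h(t)=\ell$. By Poisson modification, the Riesz measure of $h$ is carried by $(-\infty,0]\cup S$. Therefore $h$ is concave on each interval of $(0,\infty)\setminus S$, and nondecreasing on the unbounded one. On a bounded one, $h\le\ell$, and $h$ tends to $\ell$ at the right endpoint. Hence $h$ is nondecreasing on $[0,1]$. The hypothesis on $\sigma,\sigma'$ means that the corresponding values of $y$ satisfy $|y'|\le y$. So $v(y')\le h(y'^2)\le h(y^2)=v(y)$.

(iii) The function $\tilde u$ is subharmonic on $\C$. Its Riesz measure lies where $ab=0$, $|s|\ge1$ or $s<0$. Since
\[
1/(1-s)=1+p(1-p)(\zeta+\zeta^{-1}-2),
\]
such points of the unit disc have $\re\zeta\le0$. The boundary function of $\tilde u$ is $B(\varphi)=V(\theta\sigma)+\frac12\ln\frac{1+\theta\sigma}{1+\sigma}$. Here $\sigma$ increases with $\varphi\in[0,\pi]$, and $\sigma(\varphi)\sigma(\pi-\varphi)\le1$. By (ii), on $[0,\pi/2]$ the function $B$ is nonincreasing and $B(\pi-\varphi)\le B(\varphi)$. So $B=B_1-B_2$, where $B_1$ is a symmetric decreasing function of $2\varphi$, and $B_2\ge0$ is even and supported where $\cos\varphi\le0$.

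Apply the Poisson--Jensen formula. On each circle $|\zeta|=\rho$, the Poisson integral of $B_1$ is largest at $\zeta=\rho$. What remains is a superposition of negatives of Green and Poisson kernels. Their poles come in conjugate pairs, with arguments $\pm\psi$ and $\cos\psi\le0$. At $\zeta=\rho e^{i\varphi}$ such a pair contributes $g(\cos(\varphi-\psi))+g(\cos(\varphi+\psi))$. Here $g(x)$ is a positive multiple of $\ln\frac{A-x}{A'-x}$ or of $-1/(A-x)$, with $1\le A<A'$; for a pole at $0$ it is constant. As $g$ is concave and nonincreasing, the contribution is at most $2g(\cos\varphi\cos\psi)\le2g(\cos\psi)$, which is its value at $\varphi=0$.
\end{proof}

\subsection*{Proof of Proposition~\ref{bounded}}

Suppose that for some $\eta>0$ and infinitely many $n$ there is no such $K$ with $\|K-1\|\le e^{\eta n}/A_2$. Put $\ell_n=\frac1n\ln(A_2/N)-\eta$, and pass to a subsequence with $\ell_n\to\ell<0$. We use \eqref{dual} to show that $\limsup\frac1n\ln(A_2/N)\le\ell$, which is a contradiction.

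\emph{Step 1: the function $u$ is large.} Let $g_i$ be the value of $K-1$ at distance $2i$. Consider the box given by $g_i=-1$ for $i<d/2$ and $|g_i|\le1$ otherwise. By assumption it misses the convex set where all eigenvalues $\lambda_j$ of the matrix $K-1$ have $|\lambda_j|\le e^{-n\ell_n}$. We have $\sum f_ig_i=\sum\hat f_j\lambda_j$. So a separating hyperplane gives a polynomial $f$ with
\[
\sum_{i<d/2}f_i>\sum_{i\ge d/2}|f_i|+e^{-n\ell_n}\sum_j|\hat f_j|,\qquad\sum_i|f_i|=1 .
\]
In particular $\sum|\hat f_j|\le e^{n\ell_n}$. By Lemma~\ref{weyl}, the function $\min\{1/n,\omega/w\}\ln|f|$ lies in $\mathcal U$ after subtracting a number that tends to $0$. Some $i<d/2$ has $|f_i|\ge1/(2n)$. Cauchy's estimate and Lemma~\ref{obst}(i) therefore give, for every $\alpha$,
\begin{align}\label{ularge}
u(\theta)\ge\beta\ln\theta\qquad(0<\theta<1).
\end{align}

\emph{Step 2: a new polynomial.} Fix $\theta\in(0,1)$ and put $\kappa=(1-\theta)\beta/2$. As $\alpha\downarrow0$, the functions $u$ decrease to a subharmonic function that is at most $\ell$ at $0$ and at most $0$ at $1$. Choose $\alpha$ with $u(0)\le\ell+1-\theta$ and $u(1)\le\kappa\ln(1/\theta)$. By Lemma~\ref{obst}(i), $u(e^x)$ is convex in $x$. So \eqref{ularge} gives $\theta u'(\theta)\le\beta+\kappa$. Define
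\[
U(s)=\theta u(\theta s)+\kappa\ln|1+s| .
\]
Then $U'(1)<\beta$, and we fix $s_1>1$ with $s_1U'(s_1)<\beta$. The Riesz measure $\nu$ of $U$ has mass less than $\omega$ and compact support disjoint from $[0,\infty)$.

Choose real polynomials $P_n$ with zeros in this support, whose counting measures divided by $n$ tend weakly to $\nu$. Scale them so that $\frac1n\ln P_n\to U$ on $[0,\infty)$. By the principle of descent, $\limsup\frac1n\ln|P_n(z_n)|\le U(z)$ whenever $z_n\to z$. From now on let
\[
f(s)=(s_1-s)P_n(s).
\]

\emph{Step 3: $f_i\le0$ for $i\ge d/2$ and large $n$.} Otherwise, take a sequence of counterexamples with $i/n\to\gamma\ge\beta$. We have
\begin{align}\label{strict}
\ln|1+z|\le\ln(1+|z|)-(|z|-\re z)/(1+|z|)^2 .
\end{align}
Together with Lemma~\ref{obst}(i), this shows that Lemma~\ref{sign} below applies to $P_n$, and to its reversal $z^{\deg P_n}P_n(1/z)$, on any interval $[0,\rho_0]$. If $\gamma$ is less than the mass of $\nu$, then $\gamma=\rho U'(\rho)$ with $\rho>s_1$, so $f_i<0$. Otherwise $\deg f-i=o(n)$. In that case apply the lemma to the reversal, with $H(z)=s_1z-1$ and $\rho=0$. Again $f_i<0$.

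\emph{Step 4: for fixed $\lambda>0$ and large $n$, $\hat f_j\ge0$ for $j\le w-\lambda n$.} By Lemma~\ref{weyl}, it suffices to show that the coefficient of $\zeta^j$ in $(1-\zeta)f^{[p]}$ is positive for all $p\in(0,1)$. Otherwise take counterexamples with $p_n\to p\in[0,1]$ and $j/n\to\gamma<\omega$.

Substitute $\zeta=p(1-p)z$, and put $a'=1+p^2z$ and $b'=1+(1-p)^2z$. Then $s=1-z/(a'b')$, and these expressions extend to $p\in\{0,1\}$. Up to a positive factor, $(1-\zeta)f^{[p]}=H\Phi$ with
\[
H=(1-\zeta)\big((s_1-1)a'b'+z\big),\qquad\Phi=a'^{\,n-w-1}b'^{\,w-1}P_n(s).
\]
Here $H>0$ on $[0,z_*)$, where $z_*=1/(p(1-p))\le\infty$. The limiting potential of the polynomials $\Phi$, taken at $p_n$, is
\[
\phi=\theta\big(u(\theta s)+(1-\omega)\ln|a'|+\omega\ln|b'|\big)+\kappa\ln|2a'b'-z|+c_1\ln|a'|+c_2\ln|b'|,
\]
where $c_1\ge c_2=(1-\theta)\omega-\kappa>0$.

On each circle $|z|=\rho<z_*$, each of the four terms is largest at $z=\rho$. For the first term this is Lemma~\ref{obst}(iii) if $0<p<1$. If $p\in\{0,1\}$, then $s=1/(1+z)$, and the first term is the potential of a conjugation invariant measure in $\re z\le0$, for which the claim is immediate. The polynomial in the second term has nonnegative coefficients. By \eqref{strict}, the last two terms supply the strict inequality in condition (ii) of Lemma~\ref{sign}.

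As $z\uparrow z_*$, the quantity $z\phi'(z)$ tends to $(1-\omega)p+\omega(1-p)\ge\omega>\gamma$. So $\gamma=\rho\phi'(\rho)$ for some $\rho<z_*$, and Lemma~\ref{sign} shows that the coefficient is positive.

\emph{Step 5: conclusion.} Lemma~\ref{obst}(ii) gives $U(-\sigma)\le U(0)+\frac12\ln(1+\sigma)$. Use the principle of descent for bounded $\sigma$, and $\lim(\deg f)/n<\frac12$ for large $\sigma$. This gives $|f^{[p]}(\zeta)|\le e^{nU(0)+o(n)}$, uniformly for $|\zeta|=1$ and $p\in[0,1]$. By Lemma~\ref{weyl}, all $|\hat f_j|$ obey the same bound.

Adding a number $b$ to $f$ increases $\hat f_j$ by $b\,\mathrm{rank}(E_j)/N$. For $j>w-\lambda n$ we have $\mathrm{rank}(E_j)/N\ge e^{-\lambda'n}$, where $\lambda'\to0$ as $\lambda\to0$. So $f+b$ satisfies the conditions of \eqref{dual} for some $b=e^{n(U(0)+\lambda')+o(n)}$. Letting $\lambda\to0$ and using \eqref{ularge}, we obtain
\[
\limsup\tfrac1n\ln(A_2/N)\le U(0)-U(1)\le\theta(\ell+1-\theta-\beta\ln\theta).
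\]
Letting $\theta\to1$ gives the contradiction. \qed

\section*{Appendix 2: signs of coefficients}

The following is a form of the saddle point method.

\begin{alemma}\label{sign}
Let $\Phi_n$ be real polynomials and $\rho_0,\kappa>0$. Suppose that
\begin{itemize}
\item[(i)] on a complex neighbourhood of $[0,\rho_0]$ we have $\Phi_n=e^{n\phi_n}$, where the $\phi_n$ are holomorphic, real on the real axis, and converge uniformly to $\phi$;
\item[(ii)] $\limsup\frac1n\ln|\Phi_n(z_n)|\le\phi(|z|)-\kappa(|z|-\re z)$ whenever $z_n\to z$ and $|z|\le\rho_0$.
\end{itemize}
Let $H_n\to H$ be real polynomials of bounded degree. Let $j_n\ge0$ be integers with $j_n/n\to\rho\phi'(\rho)$, where $0\le\rho<\rho_0$ and $H(\rho)\ne0$. Then for large $n$, the coefficient of $z^{j_n}$ in $H_n\Phi_n$ has the sign of $H(\rho)$.
\end{alemma}
\begin{proof}
Put $\psi(z)=z\phi'(z)$. Expanding (ii) to second order in $\arg z$ gives $\psi'\ge\kappa$ on $[0,\rho_0]$. In particular $\phi'(0)\ge\kappa$, and there are $\rho_n\ge0$ with $\rho_n\to\rho$ and $n\rho_n\phi_n'(\rho_n)=j_n$. Passing to a subsequence, we may assume that $j_n$ is constant or tends to infinity.

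In the first case $\rho=0$. The functions $H_n(z/n)\Phi_n(z/n)/\Phi_n(0)$ tend to $H(0)e^{\phi'(0)z}$ locally uniformly, and the claim follows.

In the second case $n\rho_n\to\infty$, and the coefficient is a positive multiple of
\[
\int_{-\pi}^{\pi}H_n(\rho_ne^{i\varphi})\,\frac{\Phi_n(\rho_ne^{i\varphi})}{\Phi_n(\rho_n)}\,e^{-ij_n\varphi}\,d\varphi .
\]
The quotient has modulus at most $e^{-\kappa'n\rho_n\varphi^2}$ for some $\kappa'>0$. If $\rho>0$, this follows from Taylor's formula for small $\varphi$ and from (ii) for the other $\varphi$. If $\rho=0$, it follows from the power series of $\phi_n$ and the inequality $1-\cos m\varphi\le m^2(1-\cos\varphi)$. Substitute $\varphi=t/\sqrt{n\rho_n}$. By dominated convergence, $\sqrt{n\rho_n}$ times the integral tends to $H(\rho)\int_\R e^{-\psi'(\rho)t^2/2}\,dt$.
\end{proof}

\end{document}
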